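# Two Gradients Suffice: Accelerated Federated Learning under Round-Varying Selection Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Selection correction in federated learning (FL) leaves a multiplicative error in each client's aggregation weight. The part due to enrollment is fixed, but the part due to participation changes every round, so the server never queries the same objective twice. We show that acceleration remains possible. For convex clients, condition number $\kappa$, and adversarial participation-weight errors of relative size $\epsilon$ below a universal constant, our algorithm reaches the bias floor in $\widetilde O(\kappa^{1/2+O(\epsilon)})$ rounds, plus a sampling-noise term. Clients keep no state, evaluate at most two gradients, and upload one vector. The server rebuilds its search direction from gradient differences at all dyadic time lags and applies momentum of fractional order. For deterministic servers, the exponent $1/2+\Theta(\epsilon)$ is optimal however many gradients are combined into the upload. The differences are also essential: with one gradient per round, or with FedAvg updates using any number of local steps, every fixed $\epsilon>0$ forces $\kappa/\mathrm{polylog}(\kappa)$ rounds.

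## 1 Introduction

The clients that contribute to FL are selected twice, first by enrollment and then by participation in each round. Morishita (2026) corrects both stages by inverse-probability weighting and studies the error that remains. If every weight has relative error at most $\epsilon_w$, the analysis gives a bias floor of order $\epsilon_w^2G^2/\mu$, where $G$ measures heterogeneity and $\mu$ is the strong-convexity parameter. It needs about $\kappa$ rounds to reach that floor, and it requires $\epsilon_w\lesssim\kappa^{-1/2}$.

With correct weights, momentum reduces the number of rounds to about $\sqrt\kappa$. Communication is usually the scarce resource, so it matters whether this gain survives imperfect selection correction.

The two stages behave differently here. Enrollment error replaces the target objective by another fixed objective, to which Nesterov's method applies unchanged. Participation error changes the objective in every round, and momentum accumulates the inconsistencies.

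We prove three results, of which the first is the main one.

1. **Acceleration at constant weighting error.** We introduce FedDiff, which reaches the bias floor in $\widetilde O(\kappa^{1/2+O(\epsilon)})$ rounds for all convex clients. Here $\epsilon$ is the participation error alone. It need not shrink with $\kappa$, average out, or vary slowly.

2. **Order-sharpness of the exponent.** Every deterministic server needs $\widetilde\Omega(\kappa^{1/2+\Omega(\epsilon)})$ rounds, even if clients upload an arbitrary server-specified linear combination of their gradients.

3. **Necessity of a second model.** If clients upload a single gradient or an ordinary local update, the number of rounds is linear in $\kappa$ up to logarithms.

Thus one extra gradient evaluation gives a nearly quadratic saving in rounds, with no increase in upload size.

## 2 Related Work

**Selection and inexact gradients.** Biased and arbitrary participation are analyzed by Cho et al. (2022) and Wang and Ji (2022). The sensitivity of acceleration to gradient errors is studied by d'Aspremont (2008) and Devolder et al. (2014). For errors proportional to $\|\nabla F\|$, Kornilov et al. (2023) and Vasin et al. (2025) retain the accelerated rate up to relative error of order $\kappa^{-1/2}$. Gaucher et al. (2026) connect such oracles to robust aggregation. Weighting error is different: even when $G=0$, it can be of order $\epsilon\sqrt\kappa\,\|\nabla F\|$. Acceleration over slowly changing networks is studied by Metelev et al. (2023) and Dvinskikh et al. (2026).

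**Gradient differences and control methods.** Evaluating two gradients on the same sample is the basis of variance reduction (Johnson and Zhang, 2013), and Zhou et al. (2018) use nested reference points. We apply that idea to adversarial errors, through an undecimated spline wavelet decomposition. Our energy argument uses the noncausal multipliers of Zames and Falb (1968). Multiplier methods were brought to optimization by Lessard et al. (2016). Lowering the order of an integrator to gain phase margin goes back to Bode (1945). The lower bounds use the chain and resisting-oracle arguments of Nemirovski and Yudin (1983) and Nesterov (2004).

**Closest work.** The two-stage model, the relative weight error and the bias floor come from Morishita (2026). We keep the same floor, remove the requirement $\epsilon_w\lesssim\kappa^{-1/2}$, and determine the order of the optimal exponent of $\kappa$. In exchange, we assume that each client loss is convex. We know of no earlier polynomial improvement on $\kappa$ rounds for general convex clients at a fixed level of adversarial weight error.

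## 3 Problem Formulation and Message Types

The target objective is $F=\frac1N\sum_{i=1}^Nf_i$, with minimizer $\theta^\star$ and minimum $F^\star$.

**Assumption 3.1 (Losses).** Each $f_i$ is convex and differentiable, and $F$ is $L$-smooth and $\mu$-strongly convex. We write $\kappa=L/\mu\ge2$ and $G^2=\frac1N\sum_i\|\nabla f_i(\theta^\star)\|^2$.

Let $\rho_{i,r}$ be the ratio of the true inclusion probability of client $i$ in round $r$ to the probability used for weighting. It factorizes over the two stages.

**Assumption 3.2 (Weights).** We have $\rho_{i,r}=\rho_i^{\mathrm{enroll}}\rho_{i,r}^{\mathrm{part}}$, where
$$
|\rho_i^{\mathrm{enroll}}-1|\le\tfrac12,\qquad |\rho_{i,r}^{\mathrm{part}}-1|\le\epsilon,\qquad |\rho_{i,r}-1|\le\epsilon_w .
$$
The participation factors may depend on the whole history and on the current query.

**Messages.** In a *$k$-point query*, the server broadcasts models $\theta^1,\dots,\theta^k$ and scalars $c_1,\dots,c_k$. It receives the single vector
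$$
\frac1N\sum_{i=1}^N\rho_{i,r}\sum_{a=1}^kc_a\nabla f_i(\theta^a)+\zeta_r .
$$
The sampling noise $\zeta_r$ is a martingale difference sequence with $E\|\zeta_r\|^2\le V$. The server sees no individual message, as under secure aggregation.

**Round complexity.** Let $R_k(\kappa,\epsilon)$ be the least number of $k$-point queries with which a deterministic server can guarantee $\|\hat\theta-\theta^\star\|\le\frac12\|\theta_0-\theta^\star\|$. The guarantee must hold in every dimension, on every instance with condition number at most $\kappa$ and $G=V=0$. These instances have no bias floor, so $R_k$ isolates the cost in rounds.

## 4 Rebuilding Gradients from Within-Round Differences

The weighting error in a single gradient is governed by the distance to the optimum. The error in a difference $\nabla f_i(y)-\nabla f_i(y')$, taken within one round, is governed by Bregman divergences near $y$ and $y'$. Summing consecutive differences would let these errors accumulate. We instead use each dyadic lag to estimate only the part of the gradient sequence that varies on that time scale.

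**Filters.** A power series in $z$ acts on sequences by convolution, with $z$ the unit delay. Fix $n=2^J$ and define
$$
A_j=\Bigl(2^{-j}\sum_{a=0}^{2^j-1}z^a\Bigr)^3,\qquad W_J=A_J(2-A_J),
$$
$$
W_j=A_j\,\frac{7+4z^{2^j}+z^{2^{j+1}}}{8}\,(2-A_j-A_{j+1})\qquad(0\le j<J).
$$
Since $A_{j+1}=A_j\bigl((1+z^{2^j})/2\bigr)^3$, we have $W_j(1-z^{2^j})=A_j(2-A_j)-A_{j+1}(2-A_{j+1})$. Telescoping gives
$$
\sum_{j<J}W_j\,(1-z^{2^j})+W_J=1. \tag{1}
$$
Moreover, $W_j(1)=0$ for $j<J$. This prevents errors at short lags from building up at long time scales.

**Momentum.** For $\nu\in(0,\frac12]$ and $q=1-1/n$, define probabilities $p_\tau$ by
$$
p(z)=\sum_{\tau\ge0}p_\tau z^\tau=\Bigl(\frac{1-q}{1-qz}\Bigr)^{2-\nu}.
$$
Exponent $1$ would give a form of gradient descent, and exponent $2$ a form of Nesterov's method.

**FedDiff.** Set $v_t=\theta_0$ for $t<0$. For $t=0,\dots,T$:

1. Form $y_t=(1-p_0)^{-1}\sum_{\tau\ge1}p_\tau v_{t-\tau}$.
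2. For $j=0,\dots,J$, use one round to obtain an aggregate $\delta^j_t$. If $j<J$ and $t\ge2^j$, clients upload $\nabla f_i(y_t)-\nabla f_i(y_{t-2^j})$. Otherwise they upload $\nabla f_i(y_t)$.
3. With $\delta^j_s=0$ for $s<0$, set
$$
g_t=\sum_{j=0}^J(W_j\delta^j)_t,\qquad v_t=y_t-\frac4\mu g_t,\qquad x_t=(1-p_0)y_t+p_0v_t .
$$

The output is $\hat\theta=\sum_{t=0}^Tq^{-t}x_t\big/\sum_{t=0}^Tq^{-t}$.

## 5 Round Complexity under Weight Misspecification

Throughout, $c$ and $C$ are positive universal constants whose values may change.

**Theorem 5.1 (Acceleration to the bias floor; informal).** *There is a universal $\epsilon_0>0$ such that, for $\epsilon\le\epsilon_0$ and every $\eta>0$, FedDiff attains*
$$
E[F(\hat\theta)-F^\star]\le\eta+\frac{C\epsilon_w^2G^2}{\mu}
\qquad\text{in}\qquad
\widetilde O\Bigl(\kappa^{1/2+C\epsilon}+\kappa^{C\epsilon}\frac{V}{\mu\eta}\Bigr)
$$
*rounds, with queries repeated when needed to reduce noise.*

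The notation hides logarithms of $\kappa$ and of $(F(\theta_0)-F^\star)/\eta$. Appendix A contains the formal statement and proof. Both selection stages contribute to the floor, but only participation affects the exponent.

The proof balances two quantities at every time scale. Weighting error injects an $O(\epsilon)$ fraction of the Bregman divergences between iterates at that scale. Lowering the momentum order by $\nu$ dissipates an $\Omega(\nu)$ fraction of the same divergences. Hence $\nu$ of order $\epsilon$ is enough.

Some loss in the exponent is unavoidable, and further gradients do not remove it.

**Theorem 5.2 (Order-sharpness).** *For every $k\ge1$ and $\epsilon\in(0,\frac12]$,*
$$
R_k(\kappa,\epsilon)\ge c\,\kappa^{1/2+\epsilon/1600}/\log\kappa .
$$
*The hard clients are quadratic and individually $L$-smooth.*

**Corollary 5.3.** *For $k\ge2$ and $\epsilon\le\epsilon_0$, we have $R_k(\kappa,\epsilon)=\kappa^{1/2+\Theta(\epsilon)}$ up to logarithmic factors. In particular, $\sqrt\kappa\,\mathrm{polylog}(\kappa)$ rounds suffice if and only if $\epsilon=O(\log\log\kappa/\log\kappa)$.*

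It remains to ask whether a better server could do without the differences.

**Theorem 5.4 (One model per round).** *For every $\epsilon\in(0,\frac12]$ there is $c_\epsilon>0$ such that*
$$
R_1(\kappa,\epsilon)\ge \frac{c_\epsilon\,\kappa}{(\log_2\kappa)^{4\log_2(1/\epsilon)+19}} .
$$
*The hard clients are individually $L$-smooth. The bound persists if the server may instead request the update from a proximal step, or from any number of local gradient steps of size at most $1/L$.*

Theorems 5.2 and 5.4 are proved in Appendices B and C.

## 6 Discussion

The bias floor treats enrollment and participation errors alike, but round complexity separates them. Under participation error, the speed of training depends on what clients are asked to upload. Comparing two models on the same cohort provides information that two separate rounds cannot reproduce.

The results have limits. We have not optimized constants, the value of $\epsilon_0$ from our proof is small, and we report no experiments. The server stores its past iterates, and the noise term carries an extra factor $\kappa^{O(\epsilon)}$. The lower bounds concern deterministic servers, large populations and high dimension. We leave open the exact exponent, and whether a randomized one-point method can accelerate when participation is independent of the broadcast model.

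## Appendix A. Formal Analysis of FedDiff

We pair the update equation with a filtered copy $Mx$ of the trajectory. The momentum filter (A.3) and convexity (A.4) contribute positive terms, and these absorb the weighting error (A.5).

### A.1 Formal theorem

Let $C_1$ be the universal constant of Lemma A.5, and put $\epsilon_0=1/(160C_1)$. Set
$$
\nu=\max\{80C_1\epsilon,\ 1/\log_2(4\kappa)\}\le\tfrac12 .
$$
Let $n=2^J$ be the least power of two with $n^{2-\nu}\ge5\cdot10^4\kappa$. Then
$$
n\le C\kappa^{1/2+C\epsilon},\qquad \frac1{2\cdot10^5\kappa}\le p_0=n^{\nu-2}\le\frac1{5\cdot10^4\kappa}. \tag{2}
$$

**Theorem A.1.** *Under Assumptions 3.1 and 3.2 with $\epsilon\le\epsilon_0$, for every $T\ge n$, FedDiff uses $(J+1)(T+1)$ rounds and satisfies*
$$
E[F(\hat\theta)-F^\star]\le C\Bigl(L\|\theta_0-\theta^\star\|^2e^{-T/n}+\frac{\epsilon_w^2G^2}{\mu}+\frac{nV\log^3\kappa}{L}\Bigr).
$$
*If every query is repeated $B$ times and the answers are averaged, $V$ is replaced by $V/B$.*

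Taking $T=\widetilde O(n)$ and $B=\widetilde O(1+nV/(L\eta))$ gives Theorem 5.1.

### A.2 Notation and basic identities

The algorithm commutes with translations, so assume $\theta^\star=0$. Define
$$
h_i(\theta)=\rho_i^{\mathrm{enroll}}\bigl(f_i(\theta)-f_i(0)-\langle\nabla f_i(0),\theta\rangle\bigr),\qquad H=\frac1N\sum_ih_i,\qquad H'=H-\frac\mu8\|\cdot\|^2 .
$$
Each $h_i$ is convex and nonnegative, with $h_i(0)=0$ and $\nabla h_i(0)=0$. Both $H-\frac12(F-F^\star)$ and $\frac32(F-F^\star)-H$ are convex and nonnegative. Hence $F-F^\star\le2H$, and $H$ is $\mu/2$-strongly convex and $2L$-smooth.

Let $D(x,y)=H(x)-H(y)-\langle\nabla H(y),x-y\rangle$. Define $D_i$ and $D'$ in the same way from $h_i$ and $H'$. Then
$$
D=\frac1N\sum_iD_i,\qquad D_i\ge0,\qquad \tfrac12D\le D'\le D\le L\|x-y\|^2 .
$$

For the analysis, set $x_t=y_t=v_t=0$ for $t<0$. The initial condition then appears as a forcing term:
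$$
x=pv+\iota,\qquad \iota_t=\mathbf 1_{t\ge0}\,\theta_0\sum_{\tau>t}p_\tau .
$$
Write $y^j_t=y_{t-2^j}$ for $j<J$, and $y^J_t=0$. Every measurement has the form
$$
\delta^j_t=\nabla H(y_t)-\nabla H(y^j_t)+e^j_t+b^j_t,\qquad
e^j_t=\frac1N\sum_i\xi^j_{i,t}\bigl(\nabla h_i(y_t)-\nabla h_i(y^j_t)\bigr),
$$
with $|\xi^j_{i,t}|\le\epsilon$. The term $b^j_t$ is the sampling noise plus, for one-point queries only, the bias $\frac1N\sum_i(\rho_{i,r}-1)\nabla f_i(0)$. This bias has norm at most $\epsilon_wG$.

Fix a realization of the run, and continue it beyond $T$ with $e^j_t=b^j_t=0$. The sequences $e=\sum_jW_je^j$ and $b=\sum_jW_jb^j$ are finitely supported. By (1), $g=\nabla H(y)+e+b$, so
$$
-\tfrac\mu4v_t=\nabla H'(y_t)+e_t+b_t\qquad(t\in\mathbb Z). \tag{3}
$$

For sequences, let $\langle a,a'\rangle_q=\sum_{t\in\mathbb Z}q^{-t}\langle a_t,a'_t\rangle$, with norm $\|\cdot\|_q$. Parseval's identity holds for $\hat a(z)=\sum_ta_tz^t$ on the circle $z=q^{-1/2}e^{\mathrm i\omega}$, $|\omega|\le\pi$.

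Put $\gamma=\nu/40$, and $\lambda_\tau=q^{\tau_+}/\tau^2$ for $\tau\ne0$, where $\tau_+=\max\{\tau,0\}$. Note that $\lambda_\tau q^{-\tau}=\lambda_{-\tau}$. The multiplier is
$$
(Mx)_t=\frac{21}{20n}x_t+q(x_t-x_{t-1})+\gamma\sum_{\tau\ne0}\lambda_\tau(x_t-x_{t-\tau}).
$$
It involves future iterates and is used only in the proof. Finally, set
$$
\mathcal H=\sum_tq^{-t}H(x_t),\qquad \mathcal D_\tau=\sum_tq^{-t}D(x_{t-\tau},y_t),\qquad \mathcal D_\star=\sum_tq^{-t}D(0,y_t),
$$
with all sums over $\mathbb Z$.

### A.3 The momentum filter

On the circle, write $u=qz$ and $1-u=se^{\mathrm i\varphi}$, where $|\varphi|<\pi/2$. Since $|u|^2=q$,
$$
s\ge\frac1{2n},\qquad s\ge c|\omega|,\qquad |1-z|=\frac{s}{\sqrt q},\qquad \cos\varphi=\frac s2+\frac1{2ns}.
$$

**Lemma A.2 (Positivity).** *On the circle, $|p|\le4$, $|M|\le2s$ and $\operatorname{Re}(Mp)\ge p_0/5$. The last bound also holds with $1-qz$ in place of $M$. Moreover, $\Psi:=|Mp|^2/\operatorname{Re}(Mp)$ satisfies*
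$$
p_0/5\le\Psi\le\min\{20/n,\ 20p_0s^{\nu-1}/\nu\}.
$$

*Proof.* We have $|p|=(ns)^{\nu-2}\le4$. Since $z^{-1}=\bar u$,
$$
\sum_{\tau\ne0}\lambda_\tau(1-z^\tau)=\sum_{\tau\ge1}\frac{|1-u^\tau|^2}{\tau^2}\le\int_0^\infty\min\{s^2,4/\tau^2\}\,d\tau=4s .
$$
The first two terms of $M$ have symbol $1-u+1/(20n)$. Thus $M=(1-u)(1+\chi)$, where
$$
|\chi|\le\frac1{20ns}+4\gamma\le\frac{\cos\varphi+\nu}{10}.
$$
It follows that $|M|\le2s$ and $Mp=p_0s^{\nu-1}e^{-\mathrm i(1-\nu)\varphi}(1+\chi)$. Concavity of the cosine gives
$$
\cos((1-\nu)\varphi)\ge(1-\nu)\cos\varphi+\nu\ge\tfrac12(\cos\varphi+\nu).
$$
Therefore
$$
\operatorname{Re}(Mp)\ge\frac{p_0s^{\nu-1}}5\Bigl(s+\frac1{ns}+\nu\Bigr),\qquad |Mp|\le2p_0s^{\nu-1}.
$$
Apply $a^{1-\nu}\le a+\nu$ with $a=s$ to get $\operatorname{Re}(Mp)\ge p_0/5$. Apply it with $a=1/(ns)$ to get $\Psi\le20p_0n^{1-\nu}=20/n$. Keeping only $\nu$ in the parenthesis gives the other upper bound, and $\Psi\ge\operatorname{Re}(Mp)$ gives the lower one. The multiplier $1-qz$ is the case $\chi=0$. ∎

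Since $\hat\iota=\theta_0(1-p)/(1-z)$, we obtain $\|M\iota\|_q\le10\|\theta_0\|$ and $\|\iota\|_q\le10n\|\theta_0\|$. Also $x-y=\frac{p_0}{1-p_0}(v-x)$, so $\|x-y\|_q\le10p_0\|v\|_q+20\|\theta_0\|$. By (2),
$$
3\mathcal D_0\le\frac{\mu p_0}{80}\|v\|_q^2+CL\|\theta_0\|^2. \tag{4}
$$

**Lemma A.3 (Summability).** *The norms $\|v\|_q$, $\|x\|_q$ and $\|y\|_q$ are finite.*

*Proof.* Let $v'$ be $v$ truncated after time $T'$. Then $x=pv'+\iota$ up to time $T'$, and (4) holds with both sides truncated. By convexity,
$$
\langle\nabla H'(y_t),x_t-qx_{t-1}\rangle\ge H'(x_t)-qH'(x_{t-1})-D'(x_t,y_t).
$$
Multiply by $q^{-t}$ and sum over $t\le T'$. The $H'$ terms telescope to a nonnegative number. Substituting (3), and using Lemma A.2 for $1-qz$, gives
$$
\frac{\mu p_0}{20}\|v'\|_q^2\le\frac{\mu p_0}{80}\|v'\|_q^2+K(1+\|v'\|_q).
$$
Here $K$ may depend on the run but not on $T'$, because $e+b$ is finitely supported. Thus $\|v'\|_q$ is bounded uniformly in $T'$. The claims for $x$ and $y$ follow. ∎

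In particular, $\mathcal D_\tau\le2L(q^{-\tau}\|x\|_q^2+\|y\|_q^2)$, and all series below converge absolutely.

### A.4 Dissipation at every lag

**Lemma A.4.** *We have*
$$
\langle\nabla H'(y),Mx\rangle_q\ge\frac{\mathcal H+\mathcal D_\star}{40n}+\frac\gamma2\sum_{\tau\ne0}\lambda_\tau\mathcal D_\tau-2\mathcal D_0 .
$$

*Proof.* Use primes for the sums defined from $H'$. For any point $a$,
$$
\langle\nabla H'(y_t),x_t-a\rangle=H'(x_t)-H'(a)+D'(a,y_t)-D'(x_t,y_t).
$$
The weighted sum over $t$ equals $\mathcal H'+\mathcal D'_\star-\mathcal D'_0$ for $a=0$. It equals $(1-q^{-\tau})\mathcal H'+\mathcal D'_\tau-\mathcal D'_0$ for $a=x_{t-\tau}$.

Combine these identities with the coefficients of $M$. Since $\sum_\tau\lambda_\tau(1-q^{-\tau})=0$, the coefficient of $\mathcal H'$ is $1/(20n)$. The coefficient of $-\mathcal D'_0$ is at most $2$. Conclude with $H'\ge H/2$ and $D/2\le D'\le D$. ∎

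### A.5 Weighting error

The next estimate is the central step. Its constant does not grow with the number of scales.

**Lemma A.5.** *There is a universal constant $C_1$, valid for all $n\ge2$ and $\gamma\le1$, such that*
$$
|\langle e,Mx\rangle_q|\le C_1\epsilon\Bigl(\sum_{\tau\ne0}\lambda_\tau\mathcal D_\tau+\mathcal D_0+\frac{\mathcal H+\mathcal D_\star}{n}\Bigr).
$$

*Proof.* Fix $j$ and let $\ell=2^j\le n$. Let $U_a$ be $q^{-a}$ times the coefficient of $z^a$ in $W_j$. Rearranging the convolutions gives
$$
\langle W_je^j,Mx\rangle_q=\sum_tq^{-t}\sum_\tau k_\tau\langle e^j_t,x_{t-\tau}\rangle,
$$
$$
k_\tau=\frac{21}{20n}U_{-\tau}+q(U_{-\tau}-U_{1-\tau})+\gamma\sum_{a\ne0}\lambda_a(U_{-\tau}-U_{a-\tau}).
$$

**Step 1: Regularity of $U$.** The polynomial $W_j$ has degree at most $11\ell$. It is a product of three box filters and a polynomial whose coefficients have absolute sum at most $6$. A box filter has sum $1$ and maximum $1/\ell$, and its first difference has absolute sum $2/\ell$. On the relevant range, the $d$-th difference of $q^{-a}$ is $O(n^{-d})$.

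Hence the $d$-th difference of $U$ is $O(\ell^{-1-d})$ for $d=0,1,2$. In addition,
$$
\Bigl|\sum_aU_a\Bigr|\le C\ell/n .
$$
For $j<J$, this follows from $W_j(1)=0$ and $|q^{-a}-1|\le C\ell/n$. For $j=J$, it holds because $\ell=n$. Consequently $|\sum_\tau k_\tau|\le C\ell/n^2$.

**Step 2: Kernel bound.** We claim that
$$
|k_\tau|\le C\,\Theta_\ell(\tau),\qquad
\Theta_\ell(\tau):=\frac{q^{\tau_+}}{(\ell+|\tau|)^2}\Bigl(\frac{\ell}{\ell+|\tau|}+\frac\ell n\Bigr).
$$
For $|\tau|\le22\ell$, it suffices to show $k_\tau=O(\ell^{-2})$. Step 1 gives this for the first two terms and for the part of the sum with $|a|>\ell$. For $1\le a\le\ell$, the terms with indices $\pm a$ add up to
$$
\frac{2U_{-\tau}-U_{a-\tau}-U_{-a-\tau}}{a^2}+\frac{(q^a-1)(U_{-\tau}-U_{a-\tau})}{a^2}=O(\ell^{-3}),
$$
and there are $\ell$ such pairs.

For $|\tau|>22\ell$,
$$
k_\tau=-\gamma\lambda_\tau\sum_aU_a-\gamma\sum_aU_a(\lambda_{\tau+a}-\lambda_\tau).
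$$
On the support of $U$, we have $|\lambda_{\tau+a}-\lambda_\tau|\le C\lambda_\tau(\ell/|\tau|+\ell/n)$. This proves the claim.

From the definition of $\Theta_\ell$ and geometric summation,
$$
\Theta_\ell(\tau+\ell)\le C\Theta_\ell(\tau),\qquad
\sum_{j=0}^J\Theta_{2^j}(\tau)\le\frac{Cq^{\tau_+}}{(1+|\tau|)^2},\qquad
\sum_\tau q^{-\tau}\Theta_n(\tau)\le\frac Cn. \tag{5}
$$

**Step 3: Client-level convexity.** For every client and all points $x,y,y'$,
$$
\langle\nabla h_i(y)-\nabla h_i(y'),x\rangle=D_i(x,y')-D_i(x,y)+D_i(0,y)-D_i(0,y').
$$
Take $y=y_t$, $y'=y_t^j$ and $x=x_{t-\tau}$, and sum against $k_\tau$. Now use $D_i\ge0$ and $|\xi^j_{i,t}|\le\epsilon$, average over clients, and sum over $t$. For $j<J$, this gives
$$
|\langle W_je^j,Mx\rangle_q|\le\epsilon\sum_\tau|k_\tau|\bigl(\mathcal D_\tau+q^{-\ell}\mathcal D_{\tau-\ell}\bigr)+\epsilon\Bigl|\sum_\tau k_\tau\Bigr|(1+q^{-\ell})\mathcal D_\star .
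$$
For $j=J$, we have $y'=0$ and $D(x,0)=H(x)$. The same bound then holds with $q^{-\tau}\mathcal H$ in place of $q^{-\ell}\mathcal D_{\tau-\ell}$. Since $q^{-\ell}\le4$, summing over $j$ with (5) proves the lemma. ∎

### A.6 Proof of Theorem A.1

Our parameters satisfy $C_1\epsilon\le\gamma/2\le1/160$. Lemmas A.4 and A.5 therefore give
$$
\langle\nabla H'(y)+e,Mx\rangle_q\ge\frac{\mathcal H}{80n}-3\mathcal D_0 .
$$
Define
$$
\mathcal E=\frac\mu4\langle v,Mpv\rangle_q\ge\frac{\mu p_0}{20}\|v\|_q^2,\qquad
\mathcal B=\frac1{2\pi}\int\Psi\,\|\hat b\|^2d\omega\ge\frac{p_0}5\|b\|_q^2 .
$$
Substituting (3) and $x=pv+\iota$ yields
$$
\frac{\mathcal H}{80n}+\mathcal E\le3\mathcal D_0+\frac\mu4|\langle v,M\iota\rangle_q|+|\langle b,Mpv\rangle_q|+|\langle b,M\iota\rangle_q| .
$$
We bound the four terms using (4), Cauchy–Schwarz and $\mu/p_0\le CL$.

- Each of the first two is at most $\mathcal E/4+CL\|\theta_0\|^2$.
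- By Parseval, the third is at most $(4\mathcal E\mathcal B/\mu)^{1/2}\le\mathcal E/4+4\mathcal B/\mu$.
- The fourth is at most $C\mathcal B/\mu+CL\|\theta_0\|^2$.

Thus, on every realization,
$$
\mathcal H/n\le C\bigl(L\|\theta_0\|^2+\mathcal B/\mu\bigr). \tag{6}
$$

To bound $\mathcal B$, split $b$ into bias and noise. Each $W_j$ is bounded by $C$ on the circle.

*Bias.* The bias in $b^J$ has norm at most $(nq^{-T})^{1/2}\epsilon_wG$. For $j<J$, it occurs only at times $t<2^j$, so its norm is at most $2^{1+j/2}\epsilon_wG$. Since $\Psi\le20/n$, the total contribution to $\mathcal B$ is at most $Cq^{-T}\epsilon_w^2G^2$.

*Noise.* Noise terms from different queries are orthogonal. At each frequency, their filtered sum therefore has second moment at most $C(J+1)nq^{-T}V$. Lemma A.2 gives $\int\Psi\,d\omega\le Cp_0/\nu^2$. The expected contribution to $\mathcal B$ is at most $Cq^{-T}np_0V\log^3\kappa$.

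For $T\ge n$, we have $\sum_{t=0}^Tq^{-t}\ge nq^{-T}/2$. Jensen's inequality gives
$$
F(\hat\theta)-F^\star\le2H(\hat\theta)\le4q^T\mathcal H/n .
$$
Combine this with (6), $q^T\le e^{-T/n}$ and $p_0/\mu\le1/L$. Finally, averaging $B$ repetitions preserves the bounds on the weights and divides the noise variance by $B$. ∎

## Appendix B. Order-Sharpness of the Exponent

Notation in Appendices B and C is independent of Appendix A. All instances have $\rho_i^{\mathrm{enroll}}=1$, $V=0$ and $\theta_0=0$. The value of $L$ can be normalized by scaling. When $\kappa$ is too small for a construction, the theorem follows from $R_k\ge1$ by adjusting its constant.

### B.1 From chains to lower bounds

Let $m$ be even and $m'\ge m$. Let $\mathbb V_t$ be the span of the first $t$ coordinate vectors of $\mathbb R^{m'}$, and let $\mathbf 1$ be the sum of the first $m$ of them.

Consider losses $\phi_i(\theta-\mathbf 1)$, all minimized at $\mathbf 1$. They are divided into groups $0,\dots,J$, made equal in size by duplication. For quadratic losses, a response depends on the broadcast models only through $u=\sum_ac_a\theta^a$. For a query with one model, let $u$ be that model.

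The population has the *chain property* if the following holds. Whenever $t<m/2$ and $u\in\mathbb V_t$, some weights in $[1-\epsilon,1+\epsilon]$, equal to one on group $0$, put the response in $\mathbb V_{t+1}$.

**Lemma B.1.** *Assume the chain property. For every deterministic server using at most $m/2$ rounds, there are admissible weights and a matrix $U$ with orthonormal columns such that, on the instance*
$$
f_i(\theta)=\phi_i(U^\top\theta-\mathbf 1)+\tfrac12\mathbf 1_{\{i\text{ in group }0\}}\|(I-UU^\top)\theta\|^2,
$$
*the output satisfies $\|\hat\theta-\theta^\star\|^2\ge\frac12\|\theta^\star\|^2$.*

*Proof.* Work in dimension $m'+m$. After query $t+1$, choose column $t+1$ orthogonal to the earlier columns and to all query vectors so far. At the end, choose the remaining columns in the same way, and also orthogonal to the output.

Then query $t+1$ satisfies $U^\top u\in\mathbb V_t$. By the chain property, its response can be computed from the first $t+1$ columns, so the construction is consistent. The minimizer is $U\mathbf 1$, and the output is orthogonal to columns $m/2+1,\dots,m$. ∎

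The instance has $G=0$. The added term is $1$-smooth and gives $F$ curvature $1/(J+1)$ on the orthogonal complement of the columns.

### B.2 Proof of Theorem 5.2

**Step 1: The objective.** Let $m=m'=2^J$, $\eta=\epsilon/400$ and $\beta_j=(1+\eta)^j$. For $y\in\mathbb R^m$, put $y_0=0$ and $d_s=y_s-y_{s-1}$.

Let $E_j$ be averaging over consecutive blocks of length $2^j$. Set $E_{J+1}=0$ and $\Delta_j=(E_j-E_{j+1})d$. Let $S_{j,k}$ be $2^{-j/2}$ times the sum of $d$ over the $k$-th block of length $2^j$, and zero if that block does not exist. Define
$$
Q(y)=\sum_{j=0}^J\beta_j\|\Delta_j\|^2=\|d\|^2+\eta\sum_{j=1}^J\beta_{j-1}\sum_kS_{j,k}^2 .
$$
Block sums of $d$ telescope, so $\sum_kS_{j,k}^2\le4\cdot2^{-j}\|y\|^2$. Hence $Q(y)\le5\|y\|^2$.

Conversely, $y$ is the vector of partial sums of $\sum_j\Delta_j$. For $j<J$, the vector $\Delta_j$ sums to zero on each block of length $2^{j+1}$. Therefore $\|y\|\le\sum_j2^{j+1}\|\Delta_j\|$, and Cauchy–Schwarz gives
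$$
\|y\|^2\le C4^J\beta_J^{-1}Q(y)\le Cm^{2-\eta}Q(y). \tag{7}
$$

**Step 2: The clients.** Let $\psi_{j,k}=S_{j,k}-S_{j,k-1}$, viewed as a linear function of $d$, and let $\psi_j=(\psi_{j,k})_k$. If $f$ is constant on blocks of length $2^l\ge2^j$, then $\|\psi_j(f)\|\le2\cdot2^{(j-l)/2}\|f\|$. Also $\psi_j(d)=\sum_{l\ge j}\psi_j(\Delta_l)$. Young's convolution inequality and the monotonicity of $\beta_j$ give
$$
\sum_j\beta_j\|\psi_j\|^2\le4(1-2^{-1/2})^{-2}Q\le47Q. \tag{8}
$$
Group $j\ge1$ has one client for each choice of signs $\sigma_k,\sigma_k',\sigma_k''$, with loss
$$
\frac{\beta_{j-1}}{400}\sum_{k=1}^{m/2^j}\Bigl[(2+\sigma_k)\psi_{j,k}^2+(2+\sigma'_k)\psi_{j,k+1}^2+2\sigma''_k\psi_{j,k}\psi_{j,k+1}\Bigr].
$$
These losses are convex, and by (8) their group means sum to at most $0.47Q$. Give group $0$ the loss $Q/2$ minus that sum, which is also convex.

All clients are $5$-smooth, and the mean loss is $Q/(2(J+1))$. By (7), the condition number is at most $C(J+1)m^{2-\eta}$.

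**Step 3: The chain property.** By linearity, each message is a gradient at $y=u-(\sum_ac_a)\mathbf 1$. If $u\in\mathbb V_t$, then $d_s=0$ for $s\ge t+2$, so the gradient of $\|d\|^2$ lies in $\mathbb V_{t+1}$.

At level $j$, let block $k$ contain $t+1$. Earlier blocks contribute to $\mathbb V_t$, and later blocks contribute zero. The only remaining term of $\nabla Q/2$ at this level is $\eta\beta_{j-1}S_{j,k}\nabla S_{j,k}$.

Write $a=\psi_{j,k}$ and $b=\psi_{j,k+1}$. At the current point, $b=-S_{j,k}$. Give group $j$ the weights $1+\delta\sigma_k+\delta'\sigma'_k+\delta''\sigma''_k$. Its mean gradient changes by
$$
\frac{\beta_{j-1}}{200}\bigl[(\delta a+\delta''b)\nabla a+(\delta'b+\delta''a)\nabla b\bigr].
$$
If $b=0$, no change is needed. Otherwise choose
$$
(\delta,\delta',\delta'')=\begin{cases}\frac\epsilon2\,(b/a,\,0,\,0),&|a|\ge|b|,\\[2pt] \frac\epsilon2\,(0,\,-a/b,\,1),&|a|<|b|.\end{cases}
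$$
The weights are admissible, and the change is $\eta\beta_{j-1}b\nabla a$. Adding it to the remaining term leaves $\eta\beta_{j-1}S_{j,k}\nabla S_{j,k-1}\in\mathbb V_t$.

Apply Lemma B.1 with the largest $m=2^J$ such that $C(J+1)m^{2-\eta}\le\kappa$. Then $m\ge c\kappa^{1/2+\eta/4}/\log\kappa$. ∎

## Appendix C. Lower Bound for One Model per Round

### C.1 Construction

Put $A=20/\epsilon$ and $\beta_j=(2A^4)^{-j}$. For a power of two $m\ge2$, define lengths $1=\ell_0<\dots<\ell_J=m$ by $\log_2\ell_{j-1}=\lfloor\frac12\log_2\ell_j\rfloor$. Then $\ell_j\le2\ell_{j-1}^2$ and $J\le1+\log_2\log_2m$.

At level $j$, split the coordinates of $y\in\mathbb R^m$ into blocks of length $\ell_j$. A *link* $e=(j,k)$ has value $d_e$, the mean of block $k$ minus the mean of block $k-1$. Block $0$ is empty and is assigned mean zero. The *support* of $e$ is the union of these two blocks.

For $j\ge1$, the *window* $\mathcal W_e$ consists of the level-$(j-1)$ links supported inside the support of $e$. It has size $p\le4\ell_{j-1}$, and each link belongs to at most two windows. By telescoping, $d_e$ is a combination of the entries of $d=(d_{e'})_{e'\in\mathcal W_e}$ with coefficients in $[0,1]$.

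Define a smoothed $\ell_1$ norm on the window by
$$
N_e^2=\min_w\{2\|w\|_1^2+2p\|d-w\|_2^2\}.
$$
It is even in each coordinate, and $|d_e|\le\|d\|_1\le N_e\le\sqrt2\|d\|_1$. The function $N_e^2/2$ is a Moreau envelope and is $2p$-smooth. For $d\ne0$, the derivatives $n_{e'}=\partial N_e/\partial d_{e'}$ satisfy $|n_{e'}|\le\sqrt2$, and they vanish when $d_{e'}=0$.

Group $j\ge1$ has one client for each choice of signs $\sigma_e,\sigma_{e,e'}$, with loss
$$
\frac{\beta_j}2\sum_{e\text{ at level }j}\Bigl[X_e^2+\Bigl(N_e+\frac{\sigma_ed_e}A\Bigr)^2\Bigr],\qquad
X_e=\Bigl(N_e+A\sum_{e'\in\mathcal W_e}\sigma_{e,e'}d_{e'}\Bigr)_+ .
$$
Group $0$ has loss $\frac\lambda2\|y\|^2$, where $\lambda=\beta_J/(A^2m)$. All losses are convex, nonnegative and positively homogeneous of degree two.

**Smoothness.** Each term has the form $\frac12(N_e+\langle\xi,d\rangle)_+^2$ with $\|\xi\|_\infty\le A$. For nonzero $d,d'$, smoothness of $N_e^2/2$ and $\|\nabla N_e\|^2\le2p$ give
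$$
N_e(d)\,\|\nabla N_e(d)-\nabla N_e(d')\|\le4p\|d-d'\| .
$$
So each term has smoothness at most $[4(1+A)+(A+\sqrt2)^2]p\le2A^2p$ in $d$.

The map $y\mapsto d$ has squared norm at most $4/\ell_{j-1}$, and each coordinate lies in at most two supports at level $j$. Each client in group $j$ therefore has smoothness at most $128A^2\beta_j\le1$. With $L=1$, the condition number is at most
$$
(J+1)/\lambda\le C_\epsilon\,m\,(\log_2m)^{4\log_2(1/\epsilon)+19}. \tag{9}
$$

### C.2 The chain property

Let $y=\theta-\mathbf 1$, where $\theta\in\mathbb V_t$ and $t<m/2$. By the chain rule, the weighted group gradients sum to $\lambda\theta$ plus a combination of the vectors $\nabla d_e$. Call the coefficient of $\nabla d_e$ the *force* on $e$. Group $0$ puts force $-\lambda m$ on the top link $(J,1)$.

Call a link *active* if its support contains $t+1$. There are at most two active links at each level, and every window containing an active link belongs to an active link. In group $j$, use the weights
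$$
\rho=1+\sum_{e\text{ active}}\Bigl(\delta_e\sigma_e+\sum_{e'\in\mathcal W_e\text{ active}}\delta_{e,e'}\sigma_{e,e'}\Bigr).
$$
Below, $E$ denotes averaging over the signs.

A link supported in $[1,t]$ contributes to $\mathbb V_t$. A link supported in $[t+2,m]$ has value zero, and its signs do not occur in $\rho$, so its force is zero. It remains to treat the active links.

We proceed downward from level $J$. The induction hypothesis is that each active link $e$ at level $j\ge1$ receives force of size at most $\beta_jN_e/A^2$ from above. At the top, the last level-$(J-1)$ block has mean $-1$. Thus $N_e\ge1$, and the hypothesis follows from the choice of $\lambda$.

If $N_e=0$, the incoming force and both terms of $e$ contribute nothing, and we set its coefficients $\delta$ to zero. Suppose now that $N_e>0$.

**Step 1: Cancel the force on $e$.** The second term of $e$ puts force $\beta_j(\delta_eN_e/A+d_e/A^2)$ on $e$. Some $|\delta_e|\le2/A$ therefore makes the total force zero.

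**Step 2: Limit the force passed downward.** The two terms of $e$ put the following force on an active $e'\in\mathcal W_e$:
$$
\beta_j\bigl[n_{e'}\Gamma+A\,E(\rho X_e\sigma_{e,e'})\bigr],\qquad \Gamma=E(\rho X_e)+N_e+\delta_ed_e/A .
$$
Set $\delta_{e,e'}=-\vartheta n_{e'}/A$, where $\vartheta$ solves $\vartheta EX_e=\Gamma$. Explicitly,
$$
\vartheta=\frac{EX_e+N_e+\delta_ed_e/A}{EX_e+A^{-1}\sum_{e'\text{ active}}n_{e'}E(X_e\sigma_{e,e'})}.
$$
Jensen's inequality gives $EX_e\ge N_e$. Since $A\ge40$, we get $0\le\vartheta\le2.2$ and $|\delta_{e,e'}|\le4/A$. Hence $|\rho-1|\le2\cdot2/A+4\cdot4/A=\epsilon$.

The summand $\delta_{e,e'}\sigma_{e,e'}$ of $\rho$ cancels $n_{e'}\Gamma$. What remains of the force is $\beta_jA\,E(\rho'X_e\sigma_{e,e'})$, where $\rho'=\rho-\delta_{e,e'}\sigma_{e,e'}$. This $\rho'$ is positive, has mean one, and does not depend on $\sigma_{e,e'}$. Flipping that sign changes $X_e$ by at most $2A|d_{e'}|$, so the remaining force has size at most $\beta_jA^2|d_{e'}|$.

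From its at most two windows, $e'$ receives at most $2\beta_jA^2|d_{e'}|=\beta_{j-1}|d_{e'}|/A^2$. For $j\ge2$, this closes the induction because $|d_{e'}|\le N_{e'}$.

At level $0$, the link $(0,t+2)$ has value zero, so the same bound shows that its force is zero. The link $(0,t+1)$ contributes to $\mathbb V_{t+1}$. This proves the chain property. Lemma B.1 and (9), with the largest admissible $m$, give the bound on $R_1$.

### C.3 Local updates

We replace each loss by half a squared distance to a convex set. Two standard facts are needed.

- A convex $1$-smooth function satisfies $\phi(y)=\min_w\{\phi_0(w)+\frac12\|y-w\|^2\}$, where $\phi_0=(\phi^*-\frac12\|\cdot\|^2)^*$ is closed, proper and convex (Bauschke and Combettes, 2017, Theorem 18.15).
- A closed proper convex function that is positively homogeneous of degree two equals $\frac12g^2$ for a closed gauge $g$ (Rockafellar, 1970, Corollary 15.3.1).

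Conjugation preserves homogeneity of degree two, so both facts apply to our losses.

Add variables $s\in\mathbb R^m$. Replace each client in groups $1,\dots,J$ by two clients with losses $\frac12\operatorname{dist}^2(\cdot,\mathcal C_\pm)$, where
$$
\mathcal C_\pm=\{(y,s):g(y)\le\pm s_1\}.
$$
At $s=0$, both losses equal $\phi(y)$, and their gradients in $s$ are opposite.

For group $0$, use the subspaces $\{\sqrt\lambda\,y=\pm\sqrt{1-\lambda}\,s\}$. The mean of these two losses is $\frac\lambda2\|y\|^2+\frac{1-\lambda}2\|s\|^2$. Giving both copies of each client its original weight preserves the chain property and (9). The embedding in Lemma B.1 also preserves the squared-distance form.

For such a loss, gradient steps of size $\eta\le1$ move along the segment to the projection. After $K$ steps, the update is $-(1-(1-\eta)^K)\nabla f_i(\theta)$. A proximal step with parameter $\eta$ gives $-\frac{\eta}{1+\eta}\nabla f_i(\theta)$. In both cases the scalar factor is the same for all clients, so the response is that of a one-point query. This completes the proof of Theorem 5.4. ∎
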